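# An Exact Convergence Criterion for the Gaussian (1+1) Evolutionary Algorithm on Convex Functions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines which fixed Gaussian mutations of full support make the elitist (1+1) evolutionary algorithm minimize every continuous convex function on a separable Hilbert space, almost surely and from every initial point. Let $\tau_N$ be the variance of the mutation outside its $N$ leading principal directions. The necessary and sufficient condition is $\sum_N 1/(N^2\tau_N)=\infty$. Sufficiency extends to separable Banach spaces and to any fixed number of offspring. For covariance eigenvalues of order $j^{-a}$ the threshold is $a=2$, the exponent of Brownian motion. If $1<a<2$, the algorithm fails even on the sphere function, with probability one and from every nonoptimal initial point.

## I. INTRODUCTION

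An elitist *evolutionary algorithm* (EA) never loses its best solution. If its mutations can also reach every region of the search space, it is commonly expected to converge to the global optimum. Rudolph [1] proved this for arbitrary search spaces, provided that the probability of mutating into the set of $\epsilon$-optimal states is bounded away from zero uniformly in the current state. He asked for further conditions on the operators that imply convergence and are easy to check.

In $\mathbb R^d$ the uniform bound comes from compactness of the sublevel sets [1; 2]. In an infinite-dimensional Hilbert space it fails for every fixed additive mutation, already for the sphere function $f(x)=\|x\|^2$ (see section IV). Later general criteria [3] are stated in terms of the transition probabilities of the whole chain, and the analyses of adaptive evolution strategies in [4; 5; 6] are finite-dimensional. These results do not decide whether the simplest EA solves the simplest problem in a function space.

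It will be shown that the answer depends on the roughness of the mutation. For a fixed centered Gaussian mutation of full support with tail variances $\tau_N$, consider the condition

$$\sum_{N\ge1}\frac1{N^2\tau_N}=\infty. \tag{1}$$

1. In a separable Banach space, (1) implies that the elitist EA with one parent almost surely minimizes every continuous convex function. Smoothness, bounded sublevel sets and the existence of a minimizer are not needed (Theorem 1).
2. In a Hilbert space and with one offspring, (1) is also necessary for this property (Theorem 2).
3. In the same setting, if $\sum_N(\log N)^9/(N^2\tau_N)<\infty$, the EA almost surely stays bounded away from the optimum of the sphere function, unless it starts there (Theorem 3).

Section II sets up the model and section III contains the proofs. Examples and earlier work are discussed in section IV.

## II. THE MARKOV MODEL

Let $\mathcal M$ be a real separable Banach space and let $f:\mathcal M\to\mathbb R$ be continuous and convex. Let $G=(g_1,g_2,\dots)$ be a sequence of independent standard normal variables. A *mutation* is an almost surely convergent series $Z=\sum_jg_je_j$, where the vectors $e_j\in\mathcal M$ have dense linear span. Such a series has full support, and every centered Gaussian measure of full support has such a representation [7]. The *tail variances*

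$$\tau_N=\mathbf E\Big\|\sum_{j>N}g_je_j\Big\|^2$$

are finite and decrease to zero. In (1) we put $1/0=\infty$.

We write $Jv=\sum_jv_je_j$ whenever this series converges, as it does for all $v\in\ell^2$. The norm and inner product of $\ell^2$ and $\mathbb R^d$ are denoted by $|\cdot|$ and $\langle\cdot,\cdot\rangle$.

The $(1+n)$-EA adds $n$ independent copies of $Z$ to its parent $X_t$, which gives $n$ offspring. The best offspring, the first one in case of a tie, becomes $X_{t+1}$ if it is not worse than $X_t$. Otherwise $X_{t+1}=X_t$. We say that the EA *converges* if $f(X_t)\to\inf f$ almost surely.

Put $F(x,l)=\mathbf P\{f(x+Z)\le l\}$. This is positive for $l>\inf f$. For such $l$ let $\mathbf Q_{x,l}$ be the law of $x+Z$ conditioned on $f(x+Z)\le l$. Four known results will be used.

* **(F1)** Gaussian measures are log-concave [8]. Hence $F$ is log-concave on $\mathcal M\times\mathbb R$. In particular, $F(x,\cdot)$ is continuous on $(\inf f,\infty)$.
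* **(F2)** Let $\xi$ be standard normal in $\mathbb R^d$, and let $W$ have a log-concave density with respect to the law of $\xi$. Then $\mathbf E\phi(W-\mathbf EW)\le\mathbf E\phi(\xi)$ for every convex $\phi\ge0$ [9].
* **(F3)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at least $1/(8\sigma)$ at its mean [10].
* **(F4)** If $h$ is holomorphic with positive real part on the unit disc, then its Taylor coefficients have modulus at most $2|h(0)|$ (Carathéodory's lemma, see [11]).

It suffices to observe the EA at its successes. Let $Y_0=X_0$ and let $Y_s$ be the parent after the $s$-th replacement. While $Y_s$ is not optimal, another replacement occurs almost surely. Let $l_s$ be the minimum of $f(Y_s)$ and the values of the $n-1$ losing offspring in the generation that produces $Y_{s+1}$. If $Y_s$ is optimal, put $l_s=\inf f$. We stop when $l_s=\inf f$, since an optimum has then been found.

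Let $\mathcal F_s$ record the history before that generation, the index of its winner, and its losing offspring. On $\{l_s>\inf f\}$, ties have probability zero by (F1), and the conditional law of $Y_{s+1}$ given $\mathcal F_s$ is $\mathbf Q_{Y_s,l_s}$. The *gain*

$$U_s=l_s-f(Y_{s+1})\ge0$$

satisfies $l_{s+1}\le l_s-U_s$. For $n=1$ we have $l_s=f(Y_s)$, and $(Y_s)$ is a homogeneous Markov chain.

Finally, let $N_k=\min\{N\ge1:\tau_N\le4^{-k}\}$ for $k\ge0$. Since $1/N_k\le\sum_{N\ge N_k}N^{-2}\le2/N_k$, the series $\sum_k4^k/N_k$ is comparable to

$$\sum_N N^{-2}\sum_{k\ge 0:\;4^k\le1/\tau_N}4^k .$$

If $\tau_N\le1$, the inner sum lies between $1/(4\tau_N)$ and $4/(3\tau_N)$. Thus (1) is equivalent to

$$\sum_k4^k/N_k=\infty. \tag{2}$$

Informally, about $N_k$ coordinates have been disturbed after $4^k$ successes, and a success in dimension $N_k$ gains about $1/N_k$.

## III. MAIN RESULTS

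### A. Sufficiency

We begin with a single step. The lemma shows that a step either has a good chance of a substantial gain or drifts strongly toward a given better point.

**Lemma 1** *Let $l>\inf f$ and $L=-\log F(x,l)$. Let $W$ be distributed as $G$ conditioned on $f(x+JG)\le l$. Put $m=(\mathbf EW_j)_j$ and $U=l-f(x+JW)$. Then $|m|^2\le2L$, and (F2) applies to $(W_1,\dots,W_d)$ for each $d$.*

*If moreover $F(x+Jv,l-\epsilon)\ge e^{-\kappa}$ for some $v\in\ell^2$, $\epsilon>0$ and $\kappa\ge0$, then $\rho=\langle v,m\rangle-L+\kappa$ is nonnegative and*

$$|v-m|^2\le|v|^2-2\rho+2\kappa, \tag{3}$$

$$\mathbf P\{U\ge\theta\epsilon\}\ge\exp(-2\theta\rho-\theta^2|v|^2)\qquad(0<\theta\le1). \tag{4}$$

**Proof:** For finitely supported $u$, Jensen's inequality gives

$$\langle u,m\rangle\le\log\mathbf Ee^{\langle u,W\rangle}\le L+|u|^2/2 .$$

Taking for $u$ the truncations of $m$ yields $|m|^2\le2L$, and (3) follows.

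The density of $(W_1,\dots,W_d)$ with respect to the standard normal law is

$$z\mapsto e^L\,\mathbf P\Big\{f\Big(x+\sum_{j\le d}z_je_j+\sum_{j>d}g_je_j\Big)\le l\Big\},$$

which is log-concave by (F1). So (F2) applies, and Fatou's lemma gives

$$\mathbf Ee^{\langle u,W\rangle}\le e^{\langle u,m\rangle+|u|^2/2}\qquad(u\in\ell^2). \tag{5}$$

By (F1) we have $F(x+\theta Jv,l-\theta\epsilon)\ge e^{-(1-\theta)L-\theta\kappa}$. By the Cameron–Martin formula this says

$$\mathbf E\Big[1_{\{U\ge\theta\epsilon\}}\,e^{\theta\langle v,W\rangle-\theta^2|v|^2/2}\Big]\ge e^{\theta(L-\kappa)}.$$

Dropping the indicator and using (5) shows $\rho\ge0$. Using the Cauchy–Schwarz inequality and (5) instead, we obtain

$$\mathbf P\{U\ge\theta\epsilon\}\;e^{2\theta\langle v,m\rangle+\theta^2|v|^2}\ge e^{2\theta(L-\kappa)},$$

which is (4). $\square$

The noise of one step has infinite $\ell^2$-variance, so (3) cannot be iterated with a fixed target. We therefore let the target move with the noise in the high coordinates.

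**Theorem 1** *Let $\mathcal M$ be a separable Banach space and let the Gaussian mutation satisfy (1). For every $n\ge1$, the $(1+n)$-EA converges on every continuous convex function $f:\mathcal M\to\mathbb R$, for every initial distribution.*

**Proof:** We may fix $X_0=x_0$. Take a real $a>\inf f$ and $\epsilon>0$, and let $\zeta$ be the first $s$ with $l_s<a+\epsilon$. It suffices to show that $\zeta$ is almost surely finite. Suppose that $\eta=\mathbf P\{\zeta=\infty\}>0$. Then $f(x_0)\ge a+\epsilon$, and $l_{s+1}\le l_s-U_s$ gives

$$\sum_{s<\zeta}\min\{U_s,\epsilon\}\le f(x_0)-a. \tag{6}$$

We shall show that the left side has infinite expectation.

Choose a finitely supported $v_0$ and $r>0$ such that $f\le a$ on the closed ball of radius $2r$ around $x_0+Jv_0$. Put $\kappa=-\log\mathbf P\{\|Z\|\le r\}$, and fix $k_0$ with $4^{-k_0}\le\eta r^2/2$. For large $k$ set

$$t=4^k,\qquad N=\max\{t,N_{k+k_0}\}.$$

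Then $t\tau_N\le\eta r^2/2$ and $|v_0|^2+2\kappa t\le tN$.

For $s<\zeta$, realize the step as $Y_{s+1}=Y_s+JW_s$. Here $W_s$ and its conditional mean $m_s$ are as in Lemma 1 with $(x,l)=(Y_s,l_s)$. Let $P$ be the projection onto the first $N$ coordinates and define

$$M_s=\sum_{i<s\wedge\zeta}J(I-P)(W_i-m_i),\qquad v_{s+1}=v_s-m_s-P(W_s-m_s).$$

Then

$$Y_s+Jv_s=x_0+Jv_0+M_s\qquad(s\le\zeta). \tag{7}$$

Let $M^d$ be the martingale obtained from $M$ by retaining only the coordinates $N<j\le d$. Replace its increments by independent Gaussian ones, from the last to the first. By (F2), and by Jensen's inequality for the zero increments from time $\zeta$ on, this does not decrease the expected squared norm of the sum. Hence $\mathbf E\|M^d_t\|^2\le t\tau_N$. Doob's inequality and the limit $d\to\infty$ give

$$\mathbf P\Big\{\max_{s\le t}\|M_s\|>r\Big\}\le t\tau_N/r^2\le\eta/2.$$

Let $\sigma$ be the minimum of $\zeta$ and the first $s$ with $\|M_s\|>r$. Then $\mathbf P\{\sigma>t\}\ge\eta/2$.

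For $s<\sigma$, (7) shows that $F(Y_s+Jv_s,l_s-\epsilon)\ge e^{-\kappa}$. Thus Lemma 1 applies with $v=v_s$ and provides $\rho_s\ge0$. By (F2), each coordinate of $W_s$ has conditional variance at most one. So (3) yields

$$\mathbf E\big[|v_{s+1}|^2\mid\mathcal F_s\big]+2\rho_s\le|v_s|^2+2\kappa+N\qquad\text{on }\{s<\sigma\}.$$

Summation gives, for all $s\le t$,

$$\mathbf E|v_{s\wedge\sigma}|^2+2\,\mathbf E\sum_{i<s\wedge\sigma}\rho_i\le2tN.$$

Put $\chi_s=2\rho_s/N+|v_s|^2/N^2$. Since $t\le N$, we have

$$\sum_{t/2\le s<t}\mathbf E\big[1_{\{s<\sigma\}}\chi_s\big]\le3t,\qquad S:=\sum_{t/2\le s<t}\mathbf P\{s<\sigma\}\ge\frac{\eta t}4 .$$

Now (4) with $\theta=1/N$ and Jensen's inequality give

$$\begin{aligned}\sum_{t/2\le s<t}\mathbf E\big[1_{\{s<\zeta\}}\min\{U_s,\epsilon\}\big]&\ge\frac\epsilon N\sum_{t/2\le s<t}\mathbf E\big[1_{\{s<\sigma\}}e^{-\chi_s}\big]\\&\ge\frac\epsilon N\,Se^{-3t/S}\\&\ge\frac{\epsilon\eta}4\,e^{-12/\eta}\min\Big\{1,\frac{4^k}{N_{k+k_0}}\Big\}.\end{aligned}$$

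The ranges of $s$ for different $k$ are disjoint, and by (2) the right sides have infinite sum. This contradicts (6). $\square$

### B. Necessity

For the rest of section III, $n=1$ and $\mathcal M$ is an infinite-dimensional separable Hilbert space. We take $e_j=\sqrt{\lambda_j}\,u_j$, where $(u_j)$ is an orthonormal eigenbasis of the covariance operator with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Thus $\tau_N=\sum_{j>N}\lambda_j$. Coordinates $x_j$ refer to the basis $(u_j)$.

The next lemma says that mutation pushes a point toward the boundary of a ball and keeps it there.

**Lemma 2** *Let $V$ be a Gaussian vector in $\mathbb R^d$ with mean $z$ and independent coordinates whose variances $\mu_j\in(0,h]$ have sum $\omega$. If $l>0$ and $|z|^2\le l$, then*

$$\mathbf E\big[\,l-|V|^2\;\big|\;|V|^2\le l\,\big]\le\max\{l-|z|^2-\omega/2,\;8hl/\omega\}.$$

**Proof:** Denote the left side by $E$. Let $b>0$ be the derivative of the concave function $u\mapsto\log\mathbf P\{|V|^2\le u\}$ at $u=l$. By concavity, the conditional probability that $l-|V|^2\ge u$ is at most $e^{-bu}$. So $E\le1/b$, which settles the case $b\ge\omega/(8hl)$.

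Let $\varphi$ be the density of $V$ and let $\xi(y)=(\mu_j(y_j+z_j))_j$. Then

$$\operatorname{div}(\varphi\xi)=(\omega-|y|^2+|z|^2)\,\varphi .$$

On the sphere $|y|^2=l$, the outward component of $\xi$ is at most $2h\sqrt l$. The surface integral of $\varphi$ over this sphere equals $2\sqrt l\,b\,\mathbf P\{|V|^2\le l\}$. The divergence theorem therefore gives $E\le l-|z|^2-\omega+4hlb$, which settles the other case. $\square$

**Theorem 2** *In an infinite-dimensional separable Hilbert space, the Gaussian (1+1)-EA converges on every continuous convex function from every initial point if and only if (1) holds.*

*If (1) fails, then for each $\delta\in(0,1)$ there are a continuous convex function $f$ with $0\le f(x)\le\|x\|^2$ and an initial point with $f(X_0)=1$ such that*

$$\mathbf P\{f(X_t)\ge1-\delta\text{ for all }t\}\ge1-\delta .$$

**Proof:** By Theorem 1 only the last assertion remains. Suppose that $\sum_k4^k/N_k<\infty$, and put $d_k=\min_{i\ge k}2^{k-i}N_i$. Then $d_k\le N_k$, $d_{k+1}\ge2d_k$, and

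$$\sum_k\frac{4^k}{d_k}\le\sum_i\frac{4^i}{N_i}\sum_{k\le i}2^{k-i}<\infty. \tag{8}$$

Take $K$ so large that $d_k\ge400\cdot4^k$ for all $k\ge K$, and let $h_k=4^{-k}/d_k$. We first construct disjoint finite index sets $I_k$, $k\ge K$, with

$$4^{-k}/5\le\omega_k:=\sum_{j\in I_k}\min\{\lambda_j,h_k\}\le4^{-k}. \tag{9}$$

If $\lambda_{\lfloor d_k\rfloor}\ge h_k$, let $I_k$ consist of the even integers in $(d_k/2,d_k]$. Then $\omega_k=|I_k|h_k$ and (9) holds.

Otherwise $\lambda_j<h_k$ for all $j\ge N_k$. Let $I_k$ then consist of the odd integers in $(N_k,N_{k+1}]$. Since $\tau_{N_k-1}>4^{-k}$, the sum of all $\lambda_j$ over this interval lies between $\frac34 4^{-k}-h_k$ and $4^{-k}$. By monotonicity of $(\lambda_j)$, the odd indices contribute at least $\frac38 4^{-k}-h_k$, and (9) follows. The intervals of each type are disjoint, and parity separates the two types.

Define

$$q_k(x)=\sum_{j\in I_k}\min\{1,h_k/\lambda_j\}\,x_j^2,\qquad f(x)=\sup_{k\ge K}q_k(x).$$

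The function $f$ is convex and satisfies $0\le f(x)\le\|x\|^2$, so it is continuous. Start at a point that is supported in $I_K$ and has $q_K=1$. Almost surely $0<l_s\le1$ for all $s$.

Conditioning on $f\le l_s$ leaves the disjoint blocks independent, and it conditions block $k$ on $q_k\le l_s$. After a rescaling of coordinates, Lemma 2 applies to that block with $\mu_j=\min\{\lambda_j,h_k\}$. Let $D^k_s=l_s-q_k(Y_s)\in[0,1]$. Since $D^k_{s+1}+U_s=l_s-q_k(Y_{s+1})$, we obtain

$$\mathbf E\big[D^k_{s+1}+U_s\mid\mathcal F_s\big]\le\max\{D^k_s-\omega_k/2,\;40/d_k\}. \tag{10}$$

Here $40/d_k\le\omega_k/2$ by the choice of $K$.

Put $\sigma_K=0$. For $k>K$ let $\sigma_k$ be the first $s>\sigma_{k-1}$ with $D^k_s\le\omega_k$. While $D^k_s>\omega_k$, its drift is at most $-\omega_k/2$ by (10). Optional stopping yields

$$\mathbf E[\sigma_k-\sigma_{k-1}]\le1+2/\omega_k\le11\cdot4^k .$$

The right side of (10) is also at most $D^k_s+40/d_k$. Summing from $\sigma_k$ to $\sigma_{k+1}$ gives

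$$\mathbf E\sum_{\sigma_k\le s<\sigma_{k+1}}U_s\le\mathbf ED^k_{\sigma_k}+\frac{40}{d_k}\,\mathbf E[\sigma_{k+1}-\sigma_k]\le4^{-k}+1760\,\frac{4^k}{d_k}.$$

These time intervals cover all $s\ge0$. By (8), the expected total gain is at most $\delta^2$ if $K$ is large enough. Markov's inequality finishes the proof. $\square$

### C. The sphere function

The function just constructed depends on the mutation and has unbounded sublevel sets. We now show that, under a slightly stronger hypothesis, failure occurs for $f(x)=\|x\|^2$ itself. The letter $C$ denotes positive absolute constants that may change from line to line. In particular, they do not depend on $(\lambda_j)$.

For $0<\|x\|\le1$ write $\mathbf Q_x=\mathbf Q_{x,\|x\|^2}$. Let $\beta=\beta(x)$ be the positive solution of

$$\sum_j\Big[\frac{x_j^2}{(1+\beta\lambda_j)^2}+\frac{\lambda_j}{1+\beta\lambda_j}\Big]+\frac2\beta=\|x\|^2. \tag{11}$$

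It exists and is unique, because the left side decreases continuously from $\infty$ to $0$. Clearly

$$\beta\ge2,\qquad\sum_j\frac{\lambda_j}{1+\beta\lambda_j}\le1. \tag{12}$$

Consequently, for every $B\ge\beta$,

$$\#\{j:\lambda_j>1/B\}\le2B,\qquad\sum_{j:\,\lambda_j\le1/B}\lambda_j\le2. \tag{13}$$

Let $\nu_x$ be the probability measure whose density with respect to the law of $x+Z$ is $e^{-\beta\|y\|^2/2}/\mathcal Z$, where $\mathcal Z$ is the normalizing constant.

**Lemma 3** *The density of $\mathbf Q_x$ with respect to $\nu_x$ vanishes for $\|y\|>\|x\|$. For $\|y\|\le\|x\|$ it is at most*

$$8\sqrt\beta\;e^{-\beta(\|x\|^2-\|y\|^2)/2}.$$

**Proof:** Put $r_j=1/(1+\beta\lambda_j)$ and $l=\|x\|^2$. Under $\nu_x$ the coordinates $y_j$ are independent normal variables with means $r_jx_j$ and variances $\lambda_jr_j\le1/\beta$. Add to $\|y\|^2$ an independent exponential variable of mean $2/\beta$. By (11) the sum has mean $l$ and variance

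$$\sum_j\big(4\lambda_jr_j^3x_j^2+2\lambda_j^2r_j^2\big)+4/\beta^2\le4l/\beta\le4/\beta.$$

Its density $u\mapsto(\beta/2)e^{-\beta u/2}F(x,u)/\mathcal Z$ is log-concave by (F1). By (F3) it is at least $\sqrt\beta/16$ at $u=l$. Hence $\mathcal Z/F(x,l)\le8\sqrt\beta\,e^{-\beta l/2}$. For $\|y\|^2\le l$, the density in the lemma equals $e^{\beta\|y\|^2/2}\mathcal Z/F(x,l)$. $\square$

Thus a step from $x$ typically gains at most about $1/\beta(x)$, up to a logarithmic factor. We must show that $\beta(Y_s)$ is rarely small. The argument uses test functions that depend on the future of the run, so the estimates have to hold uniformly over a class of such functions.

Let $B\in\{4,8,16,\dots\}$. For $b\in[2,B]$ and a function $\alpha$ on the half-plane $\operatorname{Re}z>0$ define

$$(T_b\alpha)(z)=b-\frac b{1+bz}+\frac{\alpha(z)}{1+z\alpha(z)}=b+\frac{\alpha(z)-b}{(1+bz)(1+z\alpha(z))}. \tag{14}$$

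Let $\mathcal P_B$ consist of all functions obtained from the constant $B$ by finitely many maps $T_b$, at most $B$ of which have $b<B$.

**Lemma 4** *Each $\alpha\in\mathcal P_B$ satisfies $2\le\alpha(z)\le B$ and $B-\alpha(z)\le2B^3z$ for $z>0$. For $M\ge B$, there is a subset of $\mathcal P_B$ with at most $\exp(C\log^3M)$ elements that is $M^{-2}$-dense in the supremum norm on $(0,\infty)$.*

**Proof:** For $z>0$, the second form of (14) shows that $T_b\alpha$ lies between $\alpha$ and $b$, and that $\alpha-T_b\alpha\le2B^2z$. The map $T_B$ does not decrease $\alpha$. This gives the two bounds.

In particular, $\alpha$ is within $2M^{-4}$ of $B$ on $(0,M^{-7}]$. The first form of (14) gives $|T_b\alpha-b|\le1/z$, so $\alpha$ is within $2M^{-4}$ of $\alpha(M^4)$ on $[M^4,\infty)$. It remains to specify $\alpha$ on $[M^{-7},M^4]$ to accuracy $M^{-2}/4$.

Since

$$T_b\alpha=\Big(\frac1b+\frac1{b^2z}\Big)^{-1}+\Big(z+\frac1\alpha\Big)^{-1},$$

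every $\alpha\in\mathcal P_B$ is holomorphic with positive real part on $\operatorname{Re}z>0$. Cover $[M^{-7},M^4]$ by $O(\log M)$ intervals $[z_0,3z_0/2]$. By (F4), the Taylor coefficients of $u\mapsto\alpha(z_0(1+u))$ lie in $[-2M,2M]$. On $0\le u\le1/2$, the first $O(\log M)$ coefficients, rounded to multiples of $M^{-2}/32$, determine the function to the required accuracy. There are at most $\exp(C\log^3M)$ patterns of rounded coefficients. Choose one member of $\mathcal P_B$ for each pattern that occurs. $\square$

Put $w(\beta)=(\log\beta)^3/\beta$, so that $1/\beta\le4w(\beta)$ for $\beta\ge2$. Given $x$, $B$ and $\alpha\in\mathcal P_B$, write $b=\min\{\beta(x),B\}$ and $\alpha_j=\alpha(\lambda_j)$. Define the absolutely convergent sum

$$R_B(\alpha;x,y)=\sum_j\Big[(b-\alpha_j)y_j^2-\Big(\frac b{1+b\lambda_j}-\frac{\alpha_j}{1+\alpha_j\lambda_j}\Big)x_j^2+\log\frac{1+\alpha_j\lambda_j}{1+b\lambda_j}\Big].$$

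**Lemma 5** *There is an absolute constant $C_0$ such that, with $\mathbf Q_x$-probability at least $1-2/\beta$,*

$$0\le\|x\|^2-\|y\|^2\le19\,w(\beta), \tag{15}$$

$$R_B(\alpha;x,y)\le C_0B(\log B)^3\,w(\beta)\quad\text{for all }B\text{ and all }\alpha\in\mathcal P_B. \tag{16}$$

**Proof:** By Lemma 3, the gain exceeds $9(\log\beta)/\beta$ with probability at most $8\beta^{-4}\le1/\beta$. Since $9/\log^22<19$, this deals with (15).

Fix $B$ and put $q=\beta/b\ge1$. A Gaussian integral gives

$$\log\int\exp\Big(\frac q2\sum_j(b-\alpha_j)y_j^2\Big)\,\nu_x(dy)=\frac q2\sum_j\int_{\alpha_j}^b\Big[\frac{\lambda_j}{1+qu\lambda_j}+\frac{x_j^2}{(1+qu\lambda_j)^2}\Big]du.$$

If $q>1$, then $b=B\ge\alpha_j$, so replacing $q$ by $1$ inside the integrals can only increase them. In both cases we obtain $\int e^{qR_B/2}\,d\nu_x\le1$.

Let $M=\max\{B,\beta\}$ and let $\mathcal N$ be the set from Lemma 4. Since $\mathbf Q_x\le8\sqrt\beta\,\nu_x$, Markov's inequality shows that, outside an event of $\mathbf Q_x$-probability at most $M^{-2}$,

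$$R_B(\alpha;x,y)\le\frac2q\log\big(8\sqrt\beta\,|\mathcal N|M^2\big)\le\frac Cq\log^3M\qquad\text{for all }\alpha\in\mathcal N.$$

For $\alpha_j\ge2$ and $\|y\|\le1$, (12) gives

$$\sum_j\Big|\frac{\partial R_B}{\partial\alpha_j}\Big|\le2+\sum_j\frac{\lambda_j}{1+2\lambda_j}\le2+\frac\beta2\le M.$$

Passing from $\mathcal N$ to $\mathcal P_B$ therefore costs at most $1/M\le1/q$. Now $1/q\le B/\beta$ and $\log M\le C\log B\log\beta$, which proves (16) for this $B$. The exceptional probabilities sum to at most $\sum_B1/(B\beta)\le1/\beta$. $\square$

Call a transition $x\to y$ *good* if it satisfies (15) and (16), and put

$$\Lambda=\sum_{N\ge2}\frac{(\log N)^9}{N^2\tau_N}.$$

The next lemma is deterministic.

**Lemma 6** *Let $y^0,\dots,y^t$ be nonzero points of the unit ball joined by good transitions, and let $\beta_s=\beta(y^s)$. If $\sum_{s<t}w(\beta_s)\le1/4$, then $\sum_{s<t}w(\beta_s)\le C_1\Lambda$ with an absolute constant $C_1$.*

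**Proof:** Fix $B$ and put $b_s=\min\{\beta_s,B\}$. Define functions backwards in time by

$$\alpha^t\equiv B,\qquad\alpha^s=T_{b_s}\alpha^{s+1}.$$

Since $\sum_{s<t}1/\beta_s\le1$, at most $B$ of these $b_s$ are smaller than $B$. So all $\alpha^s$ belong to $\mathcal P_B$. Set

$$V_s=\sum_j(B-\alpha^s_j)(y^s_j)^2,\qquad S_s=\frac12\sum_j\log\frac{(1+B\lambda_j)^2-1}{(1+\alpha^s_j\lambda_j)^2-1}.$$

Then $0\le V_s\le B$ and $V_t=S_t=0$. The $j$-th logarithm in $S_s$ lies between $\log(B/\alpha^s_j)$ and $2\log(B/\alpha^s_j)$. Hence $S_s$ is nonnegative, and it is finite by Lemma 4.

For fixed $s<t$, abbreviate

$$A_j=1+\alpha^{s+1}_j\lambda_j,\qquad\hat A_j=1+\alpha^s_j\lambda_j,\qquad c_j=1+b_s\lambda_j.$$

By (14),

$$R_B(\alpha^{s+1};y^s,y^{s+1})=V_{s+1}-V_s+(B-b_s)\big(\|y^s\|^2-\|y^{s+1}\|^2\big)+\sum_j\log\frac{A_j}{c_j}. \tag{17}$$

The term containing $B-b_s$ is nonnegative. Equation (14) also gives $\hat A_j=c_j+1/c_j-1/A_j$, and expanding the square shows that

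$$A_j^2(\hat A_j^2-1)=c_j^2(A_j^2-1)+(1+c_j^{-2})(A_j-c_j)^2.$$

Therefore $\sum_j\log(A_j/c_j)=S_s-S_{s+1}+\Delta_s$, where

$$\Delta_s=\frac12\sum_j\log\Big(1+\frac{(1+c_j^{-2})(A_j-c_j)^2}{c_j^2(A_j^2-1)}\Big)\ge0.$$

Summing (17) over $u\le s<t$ and applying (16), we obtain

$$S_u+\sum_{u\le s<t}\Delta_s\le CB\log^3B\qquad(0\le u\le t). \tag{18}$$

Consider a step with $\beta_s\le B/2$. By (18), at most $CB\log^3B$ indices satisfy $\alpha^{s+1}_j<3B/4$. By (13), at most $2B$ indices satisfy $\lambda_j>1/B$. Together these are at most

$$K(B)=C_2B(\log_2B)^3$$

indices, where $C_2$ is an absolute positive integer. Every other index satisfies

$$c_j\le2,\qquad A_j^2-1\le3B\lambda_j,\qquad A_j-c_j\ge B\lambda_j/4,$$

and so contributes at least $\frac12\log(1+B\lambda_j/192)\ge B\lambda_j/768$ to $\Delta_s$. Since the eigenvalues are nonincreasing, $\Delta_s\ge B\tau_{K(B)}/768$. Now (18) with $u=0$ gives

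$$\#\{s<t:\beta_s\le B/2\}\le C\,\frac{\log^3B}{\tau_{K(B)}}.$$

Group the steps according to $B/4<\beta_s\le B/2$. This yields

$$\sum_{s<t}w(\beta_s)\le C\sum_B\frac{\log^6B}{B\,\tau_{K(B)}}\le C\sum_B\;\sum_{K(B)\le N<2K(B)}\frac{\log^9N}{N^2\tau_N}\le C\Lambda,$$

because $\tau_N$ is nonincreasing and $K(2B)\ge2K(B)$. $\square$

**Theorem 3** *Let $\mathcal M$ be an infinite-dimensional separable Hilbert space and let the Gaussian mutation satisfy $\Lambda<\infty$. Then the (1+1)-EA on $f(x)=\|x\|^2$, started at any $X_0\ne0$, satisfies $\lim_{t\to\infty}\|X_t\|>0$ almost surely.*

**Proof:** Suppose first that $\|Y_0\|=1$ and $\max\{5,C_1\}\,\Lambda\le1/40$. Let $0<\|x\|\le1$ and $\beta=\beta(x)$. By (13), $\tau_N\le2$ for $N\ge2\beta$. Hence

$$\Lambda\ge\sum_{N\ge2\beta}\frac{\log^3\beta}{2N^2}\ge\frac{w(\beta)}5,$$

so that $w(\beta)\le1/40$.

Almost surely all $Y_s$ are nonzero. Put $\beta_s=\beta(Y_s)$, and let $\sigma\le\infty$ be the first index with $\sum_{s\le\sigma}w(\beta_s)>1/40$. Then $\sum_{s\le\sigma}w(\beta_s)\le1/20$. By Lemma 5, the probability that some transition $Y_s\to Y_{s+1}$ with $s\le\sigma$ is not good is at most

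$$\mathbf E\sum_{s\le\sigma}\frac2{\beta_s}\le\frac8{20}<\frac12 .$$

If all these transitions are good, Lemma 6 gives $\sum_{s\le\sigma}w(\beta_s)\le C_1\Lambda\le1/40$, so $\sigma=\infty$. By (15) the total gain is then at most $19/40$. Thus $\mathbf P\{Y_s\to0\}\le1/2$.

In general, a chain started at $x\ne0$ and divided by $\|x\|$ is a chain started at a unit vector, with eigenvalues $\lambda_j/\|x\|^2$. This replaces $\Lambda$ by $\|x\|^2\Lambda$. So the bound $1/2$ holds for all sufficiently small initial points $x\neq0$.

Let $A=\{Y_s\to0\}$. By the Markov property, on $A$ we have $\mathbf P(A\mid Y_0,\dots,Y_s)\le1/2$ for all large $s$. By Lévy's zero-one law these conditional probabilities tend to $1_A$. Hence $\mathbf P(A)=0$. Since $\|Y_s\|$ is nonincreasing, its limit is almost surely positive. $\square$

## IV. DISCUSSION

We first explain why the condition of [1] is unavailable. On the sphere function, the probability of moving from the unit vector $u_j$ to the set $\{\|y\|<1/2\}$ is at most $\mathbf P\{|Z_j|>1/2\}$. This tends to zero as $j\to\infty$ for every $\mathcal M$-valued mutation $Z$, Gaussian or not. So there is no uniform lower bound even on a bounded sublevel set. Theorem 3 shows that the conclusion can fail as well. Elitism and full support do not ensure convergence, even for a quadratic function with condition number one.

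Condition (1) involves only the mutation operator, and it is easy to evaluate. If $\lambda_j\asymp j^{-a}$, then $\tau_N\asymp N^{1-a}$. Theorems 1 and 3 then give a complete alternative.

**Corollary** *Consider the Gaussian (1+1)-EA in a separable Hilbert space, with covariance eigenvalues $\lambda_j\asymp j^{-a}$ for some $a>1$. If $a\ge2$, it converges on every continuous convex function from every initial point. If $a<2$, it almost surely fails to minimize the sphere function from every nonoptimal initial point.* $\square$

Some examples follow.

* Brownian motion in $L^2[0,1]$ has $a=2$. It lies exactly at the threshold, on the convergent side.
* Brownian mutations also work in the space of continuous functions on $[0,1]$ that vanish at zero, with the supremum norm. The Lévy–Ciesielski series has $\tau_N=O(N^{-1}\log N)$, so (1) holds.
* A Gaussian field with covariance $(I-\Delta)^{-s}$ on the $d$-dimensional torus has $a=2s/d$. It is a valid mutation in $L^2$ for $s>d/2$, but the (1+1)-EA minimizes the sphere function only for $s\ge d$.
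* In $\mathbb R^d$ we may take $\tau_N=0$ for $N\ge d$. Every fixed nondegenerate Gaussian mutation therefore works for every convex function, including nonsmooth ones with unbounded sublevel sets.

Multiplying $Z$ by a positive constant affects neither (1) nor the finiteness of $\Lambda$. Hence no fixed step size repairs a mutation that is too rough.

The results in [4; 5; 6] concern the (1+1) evolution strategy with step-size control in $\mathbb R^d$. They give critical limit points, or convergence rates under smoothness assumptions, and [6] does not need bounded sublevel sets. In Hilbert spaces, Pillai, Stuart and Thiery [12] derive a noisy gradient flow as a limit of a Metropolis chain at positive temperature. Peixoto et al. [13] prove convergence bounds for differentiable convex functionals, for a method that uses directional derivatives. The EA studied here has a fixed mutation law and uses only comparisons.

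Several ingredients of the proofs have earlier sources. The squared distance to a good point is the classical Lyapunov function of subgradient methods, and [13] uses it in a norm of Cameron–Martin type. Progress estimates for sampling from convex sublevel sets and from log-concave laws appear in [14; 15]. The stopping argument in Theorem 2 is additive drift analysis [16]. Lemma 3 is an instance of exponential tilting, and (18) is modeled on the Clausius inequality of thermodynamics, with $1/\beta$ as the temperature.

## V. OUTLOOK

For the class of all continuous convex functions, Theorem 2 is exact. For the sphere function alone, the factor $(\log N)^9$ separates Theorems 1 and 3. We expect that it can be removed, but have not proved this.

Theorem 1 gives almost sure convergence, which is weaker than the complete convergence considered in [1]. It does not bound the number of function evaluations, since the proof ignores the waiting times between successes. It also remains open to find the exact condition in Banach spaces, and to determine how several parents, crossover or step-size control change the threshold.
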